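\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\title{Data Selection with Learned Sensitivities:\\
Optimal Bounds for Unknown H\"older Constants and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data selection asks for a small weighted subset of a dataset that reproduces the
total loss $L$ of a model which is expensive to evaluate. Axiotis et al.\ (2024)
showed that, given a $k$-clustering and a H\"older constant $\Lambda_i$ for the
loss on each cluster, $k$ queries yield $O(\eps^{-2})$ points with error
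$\eps(L+2\Phi^\Lambda)$, where $\Phi^\Lambda$ is the $\Lambda$-weighted
clustering cost.

We remove both the term $\eps L$ and the need to know the constants. With no
information on $\Lambda$, we obtain error $\eps\Phi^\Lambda$ for the best valid
$\Lambda$, using $O(\eps^{-2})$ points and $O(\min\{k^2,k/\eps\})$ queries. This
is optimal on every dataset in which no cluster's cost is concentrated on a few
points. If $\Lambda$ is given, $k$ queries still suffice. Both statements are
cases of one theorem, which also competes with the best Mahalanobis metric and
the best modulus of continuity. It determines the trade-off between queries,
sample size, accuracy and confidence up to absolute constants.
\end{abstract}

\section{Introduction}
Running a large model once over a large dataset can already be too expensive.
One would like to work on a small weighted sample instead, and to find that
sample with few evaluations of the model. Cheap embeddings of the data help,
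provided that nearby items have similar losses. Sener and Savarese~\cite{SS18}
used this idea with $k$-center clustering.

Axiotis et al.~\cite{A24} obtained a much stronger guarantee from sensitivity
sampling. Let the dataset $\calD$ be split into clusters $C_1,\dots,C_k$ with
centers $c_1,\dots,c_k$. They call a loss $\ell\ge0$
\emph{$(z,\Lambda)$-well-behaved} if
\begin{equation}\label{eq:holder}
|\ell(e)-\ell(c_i)|\le\Lambda_i\|e-c_i\|^z\qquad\text{for all $i$ and all }e\in C_i .
\end{equation}
Put $L=\sum_{e\in\calD}\ell(e)$ and
$\Phi^\Lambda=\sum_i\Lambda_i\sum_{e\in C_i}\|e-c_i\|^z$.\footnote{As in the
algorithm and proof of \cite{A24}, the cost is measured at the centers that are
queried.} Their main theorem queries the $k$ centers and returns a sample $S$ of
size $O(\eps^{-2})$ with weights $w$ such that, with constant probability,
\begin{equation}\label{eq:old}
\Delta(S):=\Big|L-\sum_{e\in S}w(e)\ell(e)\Big|\le\eps\,(L+2\Phi^\Lambda).
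\end{equation}
Cohen-Addad et al.~\cite{C26} recently proved an analogue with low-rank
approximation in place of clustering. These results leave three issues open.

(1) The regularity constants are inputs to the algorithm. But $\Lambda_i$ is a
maximum over a whole cluster, so computing it takes the very evaluations one
hopes to avoid. The estimator proposed in \cite{A24} needs a distributional
assumption and may overshoot by a factor $\log|\calD|$. How many queries does it
really cost not to know $\Lambda$?

(2) The form of \eqref{eq:holder} is fixed in advance. If the loss varies along
few directions, or grows with the distance in another way, $\Phi^\Lambda$ is far
too pessimistic. Can one compete with the metric, or the modulus of continuity,
that fits the loss best?

(3) The error contains $\eps L$, however well the data is clustered. Can a sample
of size $O(\eps^{-2})$ with nonnegative weights avoid this term?

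\subsection{Our Approach and Contribution}
We tell the algorithm only the \emph{shape} of the bound on
$|\ell(e)-\ell(c_i)|$, and let it compete with the cheapest valid bound of that
shape. Write $\langle A,B\rangle=\tr(AB)$ for symmetric matrices.

\begin{definition}\label{def:template}
A \emph{template of order $m$} assigns a positive semidefinite $m\times m$ matrix
$M_e$ to each $e\in\calD$. Its \emph{envelopes} are the functions
$r_Q(e)=\langle Q,M_e\rangle$ with $Q\succeq0$. The \emph{cost} of a loss $\ell$ is
\[
\Phi^*=\inf\Big\{\sum_{e\in\calD}r_Q(e)\ :\ Q\succeq0,\ \
|\ell(e)-\ell(c_i)|\le r_Q(e)\text{ for all $i$ and all $e\in C_i$}\Big\}.
\]
\end{definition}

For example, for $e\in C_i$ let $M_e$ be the $k\times k$ matrix whose $(i,i)$
entry is $\|e-c_i\|^z$ and whose other entries vanish. This template does not
involve $\Lambda$, and $\Phi^*$ is the smallest $\Phi^\Lambda$ for which
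\eqref{eq:holder} holds. Our main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$\eps,\delta\in(0,1)$ and $\tau=\ln(5/\delta)$. Fix a dataset, a $k$-clustering, a
template of order $m$, and integers $q\ge0$, $s\ge1$ with
\begin{equation}\label{eq:tradeoff}
q+s\ \ge\ C\,\frac{\tau}{\eps^2}
\qquad\text{and}\qquad
(q+s)(q+m\tau)\ \ge\ C\Big(\frac{m\tau}{\eps}\Big)^2 .
\end{equation}
Then a polynomial-time algorithm makes at most $k+q$ queries and returns at most
$s$ points with nonnegative weights such that, for every loss $\ell\ge0$, with
probability at least $1-\delta$,
\[
\Delta(S)\le\eps\,\Phi^* .
\]
In particular, one can take $s=O(\tau/\eps^2)$ and
$q=O(\tau\min\{m^2,m/\eps\})$, and $q=0$ if $m=O(1)$.
\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{clll}
\toprule
& Bound on $|\ell(e)-\ell(c_i)|$ & Unknown to the algorithm & Order $m$\\
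\midrule
(a) & $\lambda\Lambda_i\|x_e\|^z$ & $\lambda\ge0$ & $1$\\
(b) & $\Lambda_i\|x_e\|^z$ & $\Lambda_1,\dots,\Lambda_k\ge0$ & $k$\\
(c) & $\Lambda_i\,(u_e^\top Qu_e)\,\|x_e\|^z$ & $Q\succeq0$ & $d$\\
(d) & $(u_e^\top Q_iu_e)\,\|x_e\|^z$ & $Q_1,\dots,Q_k\succeq0$ & $kd$\\
(e) & $\omega(\Lambda_i\|x_e\|^z)$ & nondecreasing $\omega\ge0$ & $\le\log_2(2n)$\\
(f) & $\omega_i(\|x_e\|)$ & nondecreasing $\omega_1,\dots,\omega_k\ge0$ & $\le k\log_2(2n/k)$\\
\bottomrule
\end{tabular}
\caption{Cases of Theorem~\ref{thm:main} for $n$ points in $\R^d$. Here
$e\in C_i$, $x_e=e-c_i$ and $u_e=x_e/\|x_e\|$ (zero if $x_e=0$). In each row the
error is $O(\eps)$ times the sum over $\calD$ of the best valid bound
(Lemma~\ref{lem:templates}). Every row contains \eqref{eq:holder} as a special
case.}
\label{tab}
\end{table}

To read Table~\ref{tab}, take $\delta$ constant. Row (a) is the setting of
\cite{A24}. With the same hypothesis, the same $k$ queries and $O(\eps^{-2})$
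points, the error drops from $\eps(L+2\Phi^\Lambda)$ to $\eps\Phi^\Lambda$. This
settles question (3). It is the easy case of the theorem and needs only the
classical ratio estimator. Our main contribution concerns larger $m$.

Row (b) settles question (1). Without $\Lambda$, a sample of size $O(\eps^{-2})$
can be found with $O(\min\{k^2,k/\eps\})$ queries. Thus $O(k^2)$ queries suffice
for \emph{every} accuracy, although no number of queries independent of $n$ can
estimate the constants $\Lambda_i$ themselves. Theorem~\ref{thm:lower} shows that
both inequalities in \eqref{eq:tradeoff} are necessary up to the value of $C$,
even for fully adaptive algorithms that aim only at \eqref{eq:old}.

Rows (c)--(f) answer question (2). For $z=2$, row (c) competes with the weighted
$k$-means cost of the given clustering under the best linear transformation of
the embedding. The gain can be unbounded. Suppose that
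$\ell(e)-\ell(c_i)=\langle v,x_e\rangle^2$ for an unknown unit vector $v$, and
that each cluster has a point with $u_e=v$. Then $\Phi^\Lambda$ is at least the
full $k$-means cost, while $\Phi^*$ is the cost of the projection on $v$. Row (f)
needs neither constants nor an exponent. Whenever $m\le\max\{\sqrt k,\eps k\}$,
the algorithm stays within the $O(k)$ queries and $O(\eps^{-2})$ points of
\cite{A24}.

The algorithm does not try to find a valid envelope, which is impossible with few
queries. It looks for an envelope that is cheap and whose violations are small in
mean square. The resulting objective bounds the sampling variance. It is also
smooth and convex, so stochastic gradient descent on a pilot sample brings it down
to $O(\Phi^{*2})$ in $O(m^2)$ steps, with a step size that depends on $m$ alone.

The closest earlier result is due to Heinrich~\cite{H24}, on mean computation in
mixed-norm spaces. In our terms it includes row (b) when all cluster sizes and all
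distances are equal. There, his two-stage method has root mean square error
$O(k/N+N^{-1/2})\,\Phi^\Lambda$ with $O(N\log k)$ evaluations in total.
Theorem~\ref{thm:main} separates queries from sample size, which is where the
threshold $k^2$ appears. It also loses no logarithm, has the optimal dependence on
$\delta$, and covers templates that do not come from a partition.
Appendix~\ref{app:related} discusses other work and the sources of our tools. Our
results are theoretical, and we report no experiments.

\section{Problem Formulation}
\subsection{Our Model}
The dataset consists of $n$ items, which we identify with their embeddings in
$\R^d$. Two items may share an embedding. The loss $\ell\ge0$ is defined on the
items and on the centers, and a center that is an item belongs to its own cluster.

\begin{definition}[Data selection, after \cite{SS18,A24}]
A \emph{$(q,s)$-algorithm} receives the embeddings and the clustering. It queries
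$\ell$ at the $k$ centers and at up to $q$ further points, possibly at random and
adaptively. It then returns $S\subseteq\calD$ with $|S|\le s$ and weights
$w:S\to\R_{\ge0}$. Its error is $\Delta(S)$.
\end{definition}

For $e\in C_i$ we write $\hat\ell(e)=\ell(c_i)$ and $g(e)=\ell(e)-\hat\ell(e)$.
We put $\hat L=\sum_e\hat\ell(e)$ and $G=\sum_eg(e)$, so that $L=\hat L+G$.
Throughout, $\tau=\ln(5/\delta)>1$.

\subsection{Assumptions on $\ell$}
The regularity of $\ell$ enters Theorem~\ref{thm:main} only through $\Phi^*$. This
number is finite exactly when $g(e)=0$ for all $e$ with $M_e=0$. We assume so from
now on, since otherwise there is nothing to prove. Templates can be combined block
by block. Their orders then add up, and the cost is at most the smallest of their
costs.

The proof uses only that $\hat\ell$ is known and nonnegative, so it also applies to
the low-rank setting of \cite{C26}. Let $y$ have coordinates $\alpha_i$ along
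directions $v_1,\dots,v_k$ and orthogonal residual $y^\perp$. Their assumption gives
\[
\Big|\ell(y)-\sum_i\alpha_i^2\ell(v_i)\Big|\le\lambda\|y^\perp\|^2+\gamma\sum_i(\alpha_i^2+1)\ell(v_i).
\]
After the $k$ queries $\ell(v_i)$, this is a diagonal template of order $2$. Hence
$O(\tau/\eps^2)$ points give error $\eps$ times the sum of the right-hand sides,
with no term $\eps L$ and no knowledge of $\lambda$ or $\gamma$.

\subsection{Template Preliminaries}\label{sec:normal}
Let $W=\sum_eM_e$. If $W=0$ then $g=0$, and we may use the template $M_e=1$
instead. Otherwise, restrict all matrices to the range of $W$ and replace $M_e$ by
$W^{-1/2}M_eW^{-1/2}$. This preserves the set of envelopes. It can only lower $m$,
which preserves \eqref{eq:tradeoff}. We therefore assume that $\sum_eM_e=I_m$.

Now $\sum_er_Q(e)=\tr Q$, and the infimum defining $\Phi^*$ is attained at some
$Q^*$. The numbers $\sigma_e=\tr(M_e)/m$ form a probability distribution, and for
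$Q\succeq0$,
\begin{equation}\label{eq:sens}
r_Q(e)\le m\sigma_e\tr Q,\qquad\text{so that}\qquad |g(e)|\le m\Phi^*\sigma_e .
\end{equation}
Terms of the form $0/0$ in sums are read as $0$.

\section{Algorithmic Results}
We begin with what no algorithm can do, and then give algorithms that match this
limit.

\subsection{Lower Bound for Unknown Constants}
\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$\eps\le1/40$ and $\delta\le2/5$. Fix any dataset and clustering in which each
cluster has positive cost $\sum_{e\in C_i}\|e-c_i\|^z$, and no point carries more
than a fraction $\eps^2/\tau$ of the cost of its cluster. Suppose that a
$(q,s)$-algorithm, not given $\Lambda$, satisfies \eqref{eq:old} with probability
at least $1-\delta$ for every $\Lambda\ge0$ and every $(z,\Lambda)$-well-behaved
loss. Then \eqref{eq:tradeoff} holds with $m=k$ and with $c$ in place of $C$.

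For every other row of Table~\ref{tab} there are datasets on which the same
conclusion holds with the order $m$ of that row, where $\Phi^\Lambda$ is replaced
by the sum of a valid bound of that row. In rows (e) and (f) we require
$n/k\ge(\tau/\eps^2)^2$.
\end{thm}

In particular, the guarantee of \cite{A24} cannot hold without knowledge of
$\Lambda$: for small $\eps$, an algorithm with $O(k)$ queries needs
$\Omega(k/\eps^2)$ points. The proof, in Appendix~\ref{app:lower}, places all of
the loss in one cluster. The loss there is sparse enough that the queries miss it,
so the sample cannot favor that cluster.

\subsection{Adaptive Algorithms}
\subsubsection{1-Round Algorithm}
Algorithm~\ref{alg} makes all its queries in one batch. Lines 2--6 learn an
envelope, and lines 7--9 sample with it. We write $\Pi$ for the projection onto the
positive semidefinite cone in Frobenius norm, which replaces negative eigenvalues
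by zero.

\begin{algorithm}[ht]
\caption{Learn-and-Select$(t,N)$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $e_1,\dots,e_t$ independently from $\sigma$. Query $\ell$ at these
points and at the centers.
\STATE $Q_1:=0$.
\FOR{$j=1,\dots,t$}
\STATE $\xi_j:=\big(|g(e_j)|-r_{Q_j}(e_j)\big)_+/\sigma_{e_j}$ and
$Q_{j+1}:=\Pi\Big(Q_j+\frac1{2m^2}\big(\xi_jM_{e_j}/\sigma_{e_j}-\tr(Q_j)I\big)\Big)$.
\ENDFOR
\STATE $r:=\frac1t\sum_{j=1}^tr_{Q_j}$, or $r:=0$ if $t=0$.
\STATE Let $p$ be the average of the distributions $\sigma$, $r/\sum_er(e)$ and
$\hat\ell/\hat L$, omitting any whose denominator is zero.
\STATE Draw $N$ points independently from $p$. Let $S$ be the set of points drawn,
and let $w_0(e)$ be the number of draws of $e$ divided by $Np_e$.
\STATE Let $\beta:=\sum_ew_0(e)\hat\ell(e)/\hat L$, or $\beta:=1$ if $\hat L=0$.
\textbf{Output} $S$ with $w:=w_0/\beta$ (with $w:=w_0$ if $\beta=0$).
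\end{algorithmic}
\end{algorithm}

The two halves are linked by the objective
\begin{equation}\label{eq:F}
F(r)=\Big(\sum_er(e)\Big)^2+\sum_e\frac{(|g(e)|-r(e))_+^2}{\sigma_e}.
\end{equation}
Its first term pays for the part of $g$ below $r$, which is sampled in proportion
to $r$. Its second term pays for the excess, which is sampled from $\sigma$.

\begin{lem}[Learning]\label{lem:learn}
If $t\ge1$, then with probability at least $1-e^{-\tau}$ the function $r$ of line~6
satisfies $F(r)\le(4+10m^2\tau/t)\,\Phi^{*2}$.
\end{lem}

\begin{lem}[Sampling]\label{lem:sample}
Let $\sigma$ be any distribution on $\calD$ and let $r\ge0$. Suppose that
$\sum_e|g(e)|\le\Phi$ and $|g(e)|\le m\Phi\sigma_e$ for all $e$. Run lines 7--9 with
$N\ge64\tau$, and put $V=\sum_eg(e)^2/p_e$. Then $V\le\min\{6F(r),3m\Phi^2\}$, and
with probability at least $1-4e^{-\tau}$,
\[
\Delta(S)\le11\sqrt{V\tau/N}+12\,m\Phi\tau/N .
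\]
\end{lem}

Both lemmas are proved in Appendix~\ref{app:main}. It is the rescaling in line~9
that removes the term $\eps L$, and no better analysis of the algorithm of
\cite{A24} could do so. To see this, take one cluster $\{x\}$ with loss $H$, and
one cluster $\{c_2,y\}$ with zero losses and $\Lambda_2\|y-c_2\|^z=1$. With
probability at least $1-s/H$, their algorithm draws $x$ all $s$ times and returns
weighted loss $H+1$. Its error is then all of $\Phi^\Lambda$.

A single outlier can make $\Phi^*$ large. The same algorithm also competes with
envelopes that are violated, at the price set by \eqref{eq:F}.

\begin{thm}\label{thm:robust}
For $\delta=1/10$ and a large enough absolute constant $C$, Theorem~\ref{thm:main}
holds with $\Phi^*$ replaced by $\min_{Q\succeq0}\sqrt{F(r_Q)}\le\Phi^*$.
\end{thm}

The proof is in Appendix~\ref{app:robust}.

\subsubsection{2-Round Algorithm}\label{sec:two}
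If $s\ge q$, we run Algorithm~\ref{alg} with $t=q$ and $N=s$. If $s<q$, we run it
with $t=\lfloor q/2\rfloor$ and $N=\lceil q/2\rceil$, and shrink its output with a
second batch of queries. Query all of $S$ and compute $T=\sum_{e\in S}w(e)\ell(e)$.
If $T=0$, return the empty set. Otherwise draw $s$ points with probabilities
$w(e)\ell(e)/T$, and give each draw of $e$ the weight $T/(s\ell(e))$. The weighted
loss is still $T$, so the error does not change.

In both cases we make at most $k+q$ queries, return at most $s$ points, and have
\begin{equation}\label{eq:tN}
t\ge q/3,\qquad N\ge(q+s)/4 .
\end{equation}

\subsubsection{Computing the Template}
\begin{lem}\label{lem:templates}
For each row of Table~\ref{tab}, a template of the stated order can be built
without queries and without the unknown quantities, such that
$\Phi^*\le\sum_eb(e)$ for every valid bound $b$ of that row. In rows (e) and (f)
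the inequality is $\Phi^*\le2\sum_eb(e)$.
\end{lem}

The constructions are given in Appendix~\ref{app:templates}.

\section{Data Selection under an Unknown Linear Map}
A loss may be Lipschitz after an unknown linear map $A$ is applied to the
embedding. The bounds $\|Ax_e\|^z$ are the envelopes of row (c) when $z=2$, but for
$z<2$ they are not linear in $A^\top A$. We can still compete with them, losing a
polylogarithmic factor in the number of queries. We make no claim on the running
time in this case.

\begin{thm}\label{thm:linear}
Let $1\le z\le2$ and $\eps,\delta\in(0,1)$. Let $\Phi^{\rm lin}$ be the infimum of
$\sum_e\|Ax_e\|^z$ over all $A\in\R^{d\times d}$ with $|g(e)|\le\|Ax_e\|^z$ for all
$e$. There is a $(q,s)$-algorithm with
\[
s=O(\tau/\eps^2),\qquad q=O\big(\tau\min\{d^2,d/\eps\}\ln^3(3d)\big)
\]
that satisfies $\Delta(S)\le\eps\Phi^{\rm lin}$ with probability at least $1-\delta$.
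\end{thm}

The algorithm draws its pilot sample by Lewis weights and picks the cheapest $A$
that is valid on the pilot; see Appendix~\ref{app:linear}. The hard instance for
row (c) applies here as well. So, once $d$ and $1/\eps$ exceed a suitable constant,
$q$ is optimal up to the factor $\ln^3(3d)$. We do not know whether this factor can
be removed for $z<2$.

\appendix
\section{Preliminaries}
\subsection{Further Related Work}\label{app:related}
\paragraph{Survey sampling.}
Line~9 of Algorithm~\ref{alg} is the ratio estimator, and using a pilot to allocate
a stratified sample is also classical~\cite{Co77}. When every value lies in a
\emph{known} interval, Aronow and Lopatto~\cite{AL26} show that independent sampling
with a difference estimator is minimax among unbiased strategies. In row (a), this
estimates the number $L$ within $\eps\Phi^\Lambda$, although the estimator is not a
nonnegatively weighted sample. Carpentier and Munos~\cite{CM11} learn the allocation
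to strata by a bandit method. Hiding the input in one stratum, as our lower bound
does, is the device behind Heinrich's bound for non-adaptive algorithms~\cite{H24}.

\paragraph{Learning a sampling distribution.}
Minimizing the variance of importance sampling by convex, stochastic or online
optimization appears in \cite{HO14,RB14,B19}. Mixing in a safe distribution is
Hesterberg's defensive sampling~\cite{He95}. We optimize the surrogate \eqref{eq:F}
instead of the variance, because its smoothness does not depend on the unknown scale
$\Phi^*$. Our analysis of gradient descent is the standard one for smooth
nonnegative losses~\cite{SST10}.

\paragraph{Coresets.}
By \eqref{eq:sens}, the numbers $m\sigma_e$ bound the sensitivities of the
envelopes, in the sense of \cite{LS10,FL11}. For rank-one templates they are
leverage scores. Sampling from $\sigma$ alone takes $O(m/\eps^2)$ points, which is
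the case $q=0$ of Theorem~\ref{thm:main}. With a pilot, $q+s=O(m/\eps+1/\eps^2)$
suffices at constant confidence.

\subsection{Probabilistic Preliminaries}
We use Bernstein's inequality in the following form. If $Y_1,\dots,Y_N$ are
independent copies of $Y$, with $|Y|\le B$ and $\E Y^2\le V$, then with probability
at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:bern}
\Big|\frac1N\sum_jY_j-\E Y\Big|\le\sqrt{2V\tau/N}+2B\tau/N .
\end{equation}
The \emph{overlap} of two distributions $P_0,P_1$ is $\int\min(dP_0,dP_1)$. The two
error probabilities of any test between them add up to at least the overlap. The
Bretagnolle--Huber inequality \cite[Lemma~2.6]{T09} states that the overlap is at
least $\frac12\exp(-\mathrm{KL}(P_0\|P_1))$.

\section{Deferred Proofs}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We prove a bound for more powerful algorithms, which see the losses of their sample
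and may then output any number.

\begin{lem}\label{lem:groups}
Let $\eps\le1/40$ and $\delta\le2/5$. Let $B_1,\dots,B_m\subseteq\calD$ be disjoint
nonempty sets containing no center. Let $a_e>0$ and $A_j=\sum_{e\in B_j}a_e$ satisfy
$a_e\le\eps^2A_j/\tau$ for $e\in B_j$. Say that $\ell$ has \emph{type $j$} if
$\ell(e)\in\{0,a_e\}$ on $B_j$ and $\ell=0$ elsewhere. Suppose that an algorithm makes
at most $q$ adaptive queries, then one batch of at most $s$ queries, and estimates
$L$ within $5\eps A_j$ with probability at least $1-\delta$, for every $j$ and every
loss of type $j$. Then \eqref{eq:tradeoff} holds with an absolute constant $c>0$ in
place of $C$.
\end{lem}

\begin{proof}
Put $\gamma=5\eps\le1/8$ and $\delta'=\min\{\delta,1/1280\}$, so that
$\ln\frac1{16\delta'}\ge\frac12\ln\frac5{\delta'}\ge\tau/2$. Taking the median of
$O(1)$ independent runs, with their final batches merged, lowers the failure
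probability to $\delta'$. This multiplies $q$ and $s$ by $O(1)$, so we assume that the
failure probability is at most $\delta'$.

\emph{Reduction to testing.} Fix $j$ and $\theta\in[4\gamma,1/2]$. Put
$\theta_1=\theta$ and $\theta_0=\theta-4\gamma$. Under hypothesis $i\in\{0,1\}$, the
loss has type $j$, and $\ell(e)=a_e$ independently with probability $\theta_i$ for
$e\in B_j$. Let $P_i$ be the law of the algorithm's random seed together with all the
answers it receives. Since $\sum_{e\in B_j}a_e^2\le\eps^2A_j^2/\tau$, Hoeffding's
inequality gives
\[
\Pr\big[|L-\theta_iA_j|\ge\gamma A_j\big]\le2e^{-50\tau}\le\delta' .
\]
Comparing the estimate with $(\theta-2\gamma)A_j$ is therefore a test that errs with
probability at most $2\delta'$ under each hypothesis. So the overlap of $P_0$ and
$P_1$ is at most $4\delta'$. Also, the divergence of one observed value is at most
$(\theta_1-\theta_0)^2/(\theta(1-\theta))\le32\gamma^2/\theta$.

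\emph{First inequality.} Take $\theta=1/2$. By the chain rule,
$\mathrm{KL}(P_0\|P_1)\le64\gamma^2(q+s)$. Hence
$4\delta'\ge\frac12e^{-64\gamma^2(q+s)}$, and $q+s\ge\tau/(128\gamma^2)$.

\emph{Second inequality.} Fix the seed and run the algorithm on the zero loss. Let
$q_j$ be the number of points of $B_j$ that it queries adaptively, and $s_j$ the
number of other points of $B_j$ in its final batch. For every seed, at least half of
the indices $j$ satisfy $q_j\le4q/m$ and $s_j\le4s/m$. We can thus fix $j$ for which
these two bounds hold with probability at least $1/2$ over the seed.

Consider such a seed. If the $q_j$ points all have loss zero, the algorithm behaves
as on the zero loss and picks the same final batch. Under hypothesis $i$ this event
has probability $(1-\theta_i)^{q_j}\ge e^{-2\theta q_j}$. Given this event, the $s_j$
new values are independent, and each is nonzero with probability $\theta_i$. The
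overlap given the seed is therefore at least
$e^{-2\theta q_j}\cdot\frac12e^{-32\gamma^2s_j/\theta}$. Averaging over seeds gives
$4\delta'\ge\frac14\exp\big(-8\theta q/m-128\gamma^2s/(\theta m)\big)$, and so
\begin{equation}\label{eq:lb}
\frac{8\theta q}{m}+\frac{128\gamma^2s}{\theta m}\ge\frac\tau2
\qquad\text{for all }\theta\in[4\gamma,1/2].
\end{equation}
Let $\theta=\min\{1/2,\,m\tau/(32q)\}$, with $\theta=1/2$ if $q=0$. If
$\theta<4\gamma$, then $q>m\tau/(128\gamma)$. Otherwise \eqref{eq:lb} applies and its
first term is at most $\tau/4$, so
\[
s\ge\frac{\theta m\tau}{512\gamma^2}\ge\frac{m^2\tau^2}{2^{14}\gamma^2(q+m\tau)} .
\]
In both cases $(q+s)(q+m\tau)\ge2^{-14}(m\tau/\gamma)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All the losses in Lemma~\ref{lem:groups} vanish at the centers, so those $k$ queries
reveal nothing. It suffices to find $\Omega(m)$ sets as in the lemma such that every
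loss of type $j$ has a valid bound of sum at most $2A_j$. Indeed, $L\le A_j$, so the
right-hand side of \eqref{eq:old} is then at most $5\eps A_j$.

For the first claim, let $B_j$ consist of the points of $C_j$ at positive distance from
$c_j$, and let $a_e=\|e-c_j\|^z$. A loss of type $j$ is well-behaved for
$\Lambda_j=1$ and $\Lambda_i=0$ ($i\ne j$), and then $\Phi^\Lambda=A_j$.

For the other rows take $a_e=1$, and $\Lambda_i=1$ wherever $\Lambda$ is given. In row
(d), give each cluster $i$ and each basis vector $v$ of $\R^d$ a set of
$\lceil\tau/\eps^2\rceil$ points with $x_e=v$. The valid bound has $Q_i=vv^\top$ and all
other matrices zero. In row (c), do this in one cluster only and let the others be
singletons. The matrix $A=vv^\top$ shows that this instance also applies to
Theorem~\ref{thm:linear}. In row (a), keep a single such set.

In rows (e) and (f), take clusters of equal size in which the points other than the
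centers have distinct positive values of $\|x_e\|$. Use those blocks of
Appendix~\ref{app:templates} that are complete, contain no center, and have at least
$\tau/\eps^2$ points. Since $n/k\ge(\tau/\eps^2)^2$, there are $\Omega(m)$ of them. For the
block of ranks $[2^h,2^{h+1})$, a step function $\omega$ gives a valid bound equal to $1$
on the ranks below $2^{h+1}$ and to $0$ elsewhere. Its sum is less than twice the size of
the block.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:learn}]
For $e$ with $\sigma_e>0$, define
\[
\xi_e(Q)=\frac{(|g(e)|-r_Q(e))_+}{\sigma_e},\qquad f_e(Q)=(\tr Q)^2+\xi_e(Q)^2 .
\]
The function $f_e$ is convex and differentiable, $\E_{e\sim\sigma}f_e(Q)=F(r_Q)$, and
\[
\nabla f_e(Q)=2(\tr Q)I-2\xi_e(Q)M_e/\sigma_e .
\]
For $Q\succeq0$ this is a difference of two positive semidefinite matrices, whose
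inner product is nonnegative. Moreover $\|M_e/\sigma_e\|_F\le\tr(M_e)/\sigma_e=m$. Hence
\[
\|\nabla f_e(Q)\|_F^2\le4m(\tr Q)^2+4m^2\xi_e(Q)^2\le4m^2f_e(Q).
\]
Line~4 is a projected gradient step of size $\eta=1/(4m^2)$. Fix any $Q\succeq0$.
Projection does not increase the distance to $Q$, so by convexity
\[
\|Q_{j+1}-Q\|_F^2\le\|Q_j-Q\|_F^2-2\eta\big(f_{e_j}(Q_j)-f_{e_j}(Q)\big)+\eta f_{e_j}(Q_j).
\]
Summing over $j$, and using $Q_1=0$ and $\|Q\|_F\le\tr Q$, we obtain
\begin{equation}\label{eq:regret}
\sum_{j=1}^tf_{e_j}(Q_j)\le2\sum_{j=1}^tf_{e_j}(Q)+4m^2(\tr Q)^2 .
\end{equation}
For $Q=Q^*$ we have $f_e(Q^*)=\Phi^{*2}$ for all $e$, so the right-hand side equals
$(2t+4m^2)\Phi^{*2}$.

If $\Phi^*=0$, then $g=0$ and all $Q_j$ vanish, and we are done. Otherwise let
$Z_j=\xi_{e_j}(Q_j)^2/(m\Phi^*)^2$. By \eqref{eq:sens} and $r_{Q_j}\ge0$, we have
$Z_j\in[0,1]$. Let $\mu_j=\E[Z_j\mid e_1,\dots,e_{j-1}]$. As $e^{-x}\le1-x/2$ on $[0,1]$,
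the process $\exp\big(\sum_{i\le j}(\mu_i/2-Z_i)\big)$ is a supermartingale. By Markov's
inequality, $\sum_j\mu_j\le2\sum_jZ_j+2\tau$ with probability at least $1-e^{-\tau}$.

The matrix $Q_j$ depends only on $e_1,\dots,e_{j-1}$, so
$F(r_{Q_j})=(\tr Q_j)^2+(m\Phi^*)^2\mu_j$. On the event above, convexity of $F$ gives
\[
tF(r)\le\sum_jF(r_{Q_j})\le2\sum_jf_{e_j}(Q_j)+2\tau m^2\Phi^{*2}
\le(4t+8m^2+2\tau m^2)\Phi^{*2}.
\]
The lemma follows because $\tau\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The distribution $p$ is at least one third of each of its components. Thus
$|g(e)|\le3m\Phi p_e$, which gives $V\le3m\Phi^2$. Next,
$g^2\le2r^2+2(|g|-r)_+^2$. We bound $p_e$ from below by $r(e)/(3\sum_xr(x))$ in the first
term and by $\sigma_e/3$ in the second. This gives $V\le6F(r)$.

If $\hat L>0$, then $\beta$ is the mean of $N$ copies of $\hat\ell(e)/(\hat Lp_e)$ with
$e\sim p$. This variable lies in $[0,3]$ and has mean $1$, so its second moment is at
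most $3$. By \eqref{eq:bern} and $N\ge64\tau$, with probability at least $1-2e^{-\tau}$,
\[
|\beta-1|\le\sqrt{6\tau/N}+6\tau/N\le4\sqrt{\tau/N}\le1/2 .
\]
This also holds if $\hat L=0$. Similarly, $G_0=\sum_ew_0(e)g(e)$ is the mean of $N$ copies
of $g(e)/p_e$, which has mean $G$ and second moment $V$. In particular $|G|\le\sqrt V$.
By \eqref{eq:bern}, with probability at least $1-2e^{-\tau}$,
\[
|G_0-G|\le\sqrt{2V\tau/N}+6m\Phi\tau/N .
\]
When $\beta\ge1/2$, line~9 ensures that $\sum_ew(e)\hat\ell(e)=\hat L$ exactly, and so
\begin{equation}\label{eq:ratio}
\Delta(S)=|G_0/\beta-G|\le2|G_0-G|+2|\beta-1|\,|G| .
\end{equation}
Substituting the bounds above proves the lemma, since $2\sqrt2+8\le11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the algorithm of Section~\ref{sec:two}, with $C\ge256$. By \eqref{eq:tradeoff} and
\eqref{eq:tN}, $N\ge64\tau$. By \eqref{eq:sens}, Lemma~\ref{lem:sample} applies with
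$\Phi=\Phi^*$, conditionally on the pilot. Its conclusion, and that of
Lemma~\ref{lem:learn} if $t\ge1$, hold together with probability at least
$1-5e^{-\tau}=1-\delta$. Use $V\le6F(r)$ if $t\ge m\tau$, and $V\le3m\Phi^{*2}$ otherwise.
In both cases
\[
V\le\Big(24+\frac{120\,m^2\tau}{t+m\tau}\Big)\Phi^{*2}.
\]
Hence, by \eqref{eq:tN} and \eqref{eq:tradeoff},
\[
\frac{V\tau}N\le\Big(\frac{96\,\tau}{q+s}+\frac{1440\,m^2\tau^2}{(q+s)(q+m\tau)}\Big)\Phi^{*2}
\le\frac{1536}{C}\,\eps^2\Phi^{*2}.
\]
If $q\le m\tau$, the second inequality in \eqref{eq:tradeoff} gives
$q+s\ge Cm\tau/(2\eps^2)$. If $q>m\tau$, it gives $2(q+s)^2\ge C(m\tau/\eps)^2$. Either way
$q+s\ge\sqrt{C/2}\;m\tau/\eps$, and so $m\tau/N\le4\eps\sqrt{2/C}$. Thus
$\Delta(S)=O(C^{-1/2})\,\eps\Phi^*$, which is at most $\eps\Phi^*$ for large $C$.

Finally, $s=\lceil C\tau/\eps^2\rceil$ and
$q=\lceil\tau\min\{m^2,\sqrt C\,m/\eps\}\rceil$ satisfy \eqref{eq:tradeoff}. So do
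$s=\lceil Cm\tau/\eps^2\rceil$ and $q=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}
Let $Q\succeq0$ minimize $F(r_Q)$ and put $\Psi^2=F(r_Q)\ge(\tr Q)^2$. For $t\ge1$, taking
expectations in \eqref{eq:regret} gives $\E F(r)\le(2+4m^2/t)\Psi^2$. We have
$V\le6F(r)$ as before. By $p\ge\sigma/3$ and the first inequality in \eqref{eq:sens}, we
also have
\[
V\le6\sum_e\frac{r_Q(e)^2}{\sigma_e}+6\sum_e\frac{(|g(e)|-r_Q(e))_+^2}{\sigma_e}\le6m\Psi^2 .
\]
Therefore $\E V\le\big(12+48m^2/(t+m)\big)\Psi^2$. By \eqref{eq:tradeoff} and
\eqref{eq:tN}, $\E V/N=O(\eps^2\Psi^2/C)$. The second moments computed in the proof of
Lemma~\ref{lem:sample} give
\[
\E(G_0-G)^2\le\E V/N,\qquad\E(\beta-1)^2\le3/N,\qquad G^2\le\E V .
\]
By Chebyshev's inequality, each of the events $|\beta-1|>1/2$, $|G_0-G|>\eps\Psi/4$ and
$|\beta-1||G|>\eps\Psi/4$ has probability $O(1/C)$. Outside these events,
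\eqref{eq:ratio} gives $\Delta(S)\le\eps\Psi$.\qed

\subsection{Proof of Lemma~\ref{lem:templates}}\label{app:templates}
Let $e\in C_i$, and let $E_{ii}$ be the $k\times k$ matrix with a single $1$ in position
$(i,i)$. In rows (a)--(d), take $M_e$ to be, respectively,
\[
\Lambda_i\|x_e\|^z,\qquad\|x_e\|^zE_{ii},\qquad\Lambda_i\|x_e\|^zu_eu_e^\top,\qquad
\|x_e\|^zE_{ii}\otimes u_eu_e^\top .
\]
Every bound of the row is then an envelope.

In row (e), rank all points by decreasing $\Lambda_i\|x_e\|^z$. Block $h$ consists of the
ranks in $[2^h,2^{h+1})$, for $0\le h\le\log_2n$. Let $M_e$ be diagonal, with a single $1$
at the index of the block of $e$. A valid bound, listed by rank, satisfies
$b_1\ge b_2\ge\cdots$. The function equal to $b_{2^h}$ on block $h$ is therefore a valid
envelope, and its sum is at most
\[
\sum_h2^hb_{2^h}\le b_1+2\sum_{h\ge1}\ \sum_{2^{h-1}<j\le2^h}b_j\le2\sum_jb_j .
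\]
In row (f), do the same inside each cluster, ranking by decreasing $\|x_e\|$. By
concavity, the number of blocks is at most $\sum_i\log_2(2|C_i|)\le k\log_2(2n/k)$.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
For a class $\mathcal H$ of real functions, let
$\mathcal R_t(\mathcal H)=\sup_{v_1,\dots,v_t}\E\sup_{h\in\mathcal H}\frac1t|\sum_j\zeta_jh(v_j)|$,
where the $\zeta_j$ are independent uniform signs. We use three published results.
\begin{enumerate}
\item[(i)] \emph{Lewis~\cite{Le78}.} If finitely many nonzero vectors $x_e$ span $\R^d$ and
$z\ge1$, there is an invertible matrix $U$ such that $\nu_e=\|Ux_e\|^z$ and
$v_e=Ux_e/\|Ux_e\|$ satisfy $\sum_e\nu_ev_ev_e^\top=I_d$.
\item[(ii)] \emph{Contraction \cite[Theorem~4.12]{LT91}.} If $\varphi$ is $K$-Lipschitz and
$\varphi(0)=0$, then $\mathcal R_t(\varphi\circ\mathcal H)\le2K\mathcal R_t(\mathcal H)$.
\item[(iii)] \emph{A special case of \cite[Theorem~1]{SST10}.} Let $\phi(a,y)\ge0$ have a
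$2$-Lipschitz derivative in $a$, and let $\phi(h(v),y)\le1$ for all $h\in\mathcal H$ and all
examples $(v,y)$. With probability at least $1-e^{-\tau}$ over $t\ge2$ i.i.d.\ examples,
every $h\in\mathcal H$ with zero empirical loss satisfies
$\E\phi(h(v),y)=O(\mathcal R_t(\mathcal H)^2\ln^3t+\tau/t)$.
\end{enumerate}

Write $\Phi=\Phi^{\rm lin}$, which we may assume finite. Then $g(e)=0$ whenever $x_e=0$,
and we set $\sigma_e=r(e)=0$ at these points. If all $x_e$ vanish, apply
Theorem~\ref{thm:main} with $M_e=1$. Otherwise, by passing to their span, we may assume
that they span $\R^d$. Apply (i), absorb $U$ into $A$, and put $\sigma_e=\nu_e/d$. The
bounds now read $\nu_e\|Av_e\|^z$. Since $\|Av_e\|\le\|A\|_F$ and $z\le2$, every $A\ne0$
satisfies
\begin{equation}\label{eq:lewis}
\sum_e\nu_e\|Av_e\|^z\ge\|A\|_F^{z-2}\sum_e\nu_e\|Av_e\|^2=\|A\|_F^z .
\end{equation}
Hence the infimum $\Phi$ is attained, and $|g(e)|\le\nu_e\Phi=d\Phi\sigma_e$. So
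Lemma~\ref{lem:sample} applies with $m=d$.

Let $t=\lceil\tau\min\{d^2,d/\eps\}\ln^3(3d)\rceil$, and query $t$ independent points from
$\sigma$. Let $\hat A$ minimize $\sum_e\nu_e\|Av_e\|^z$ among the matrices whose bound is
valid at these points, and put $r(e)=\nu_e\|\hat Av_e\|^z$. Then $\sum_er(e)\le\Phi$. We claim
that, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:Flin}
F(r)=O\big(\Phi^2\max\{1,\eps d\}\big).
\end{equation}
This is clear if $\Phi=0$, so let $\Phi>0$. By \eqref{eq:lewis}, the function
$\hat h(v)=\|\hat Av\|^z/\Phi$ on the unit sphere belongs to
$\mathcal H=\{v\mapsto\|Av\|^z:\|A\|_F\le1\}$.

We next bound $\mathcal R_t(\mathcal H)$. Linear functionals of norm at most $1$ have
complexity at most $t^{-1/2}$. By (ii), their absolute values have complexity at most
$2t^{-1/2}$. For a standard Gaussian vector $\Gamma$,
\[
\|Av\|=\sqrt{\pi/2}\;\E|\langle A^\top\Gamma,v\rangle|
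\qquad\text{and}\qquad\E\|A^\top\Gamma\|\le\|A\|_F .
\]
So the functions $\|Av\|$ with $\|A\|_F\le1$ have complexity at most $\sqrt{2\pi/t}$. The map
$a\mapsto a^z$ is $2$-Lipschitz on $[0,1]$, and (ii) gives
$\mathcal R_t(\mathcal H)=O(t^{-1/2})$.

Apply (iii) with $\phi(a,y)=(y-a)_+^2$ and labels $y_e=|g(e)|/(\nu_e\Phi)\in[0,1]$. The
function $\hat h$ has zero empirical loss. Hence, with probability at least $1-e^{-\tau}$,
\[
F(r)\le\Phi^2+d^2\Phi^2\,\E_{e\sim\sigma}\big(y_e-\hat h(v_e)\big)_+^2
\le\Phi^2+O\big(d^2\Phi^2(\ln^3t+\tau)/t\big).
\]
Since $\ln^3t+\tau=O(\tau\ln^3(3d))$, this proves \eqref{eq:Flin}.

Now run lines 7--9 with $N=\lceil C\tau\eps^{-2}\max\{1,\eps d\}\rceil$. For large $C$,
Lemma~\ref{lem:sample} and \eqref{eq:Flin} give $\Delta(S)\le\eps\Phi$ with total
probability at least $1-\delta$. If $\eps d\le1$, the sample has size $O(\tau/\eps^2)$.
Otherwise $N=O(\tau d/\eps)$ and $d/\eps\le d^2$, so we can afford to query the sample and
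shrink it as in Section~\ref{sec:two}.\qed

\end{document}
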